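\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Byzantine-robust Federated Learning through One Sign per Gradient: A Square-Root Law for Collaborative Gradient Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many defenses against Byzantine clients in federated learning reduce each gradient to a few statistics, select a trusted set from those statistics, and average it. SignGuard, which uses norms and sign counts, is a typical example. It has been unclear what such filters can guarantee against an attacker who knows their design. In this paper, we determine the best possible guarantee up to logarithmic factors. Suppose that $n$ gradients have norm at most $s$, a fixed fraction below one half is malicious, and the filter learns $k\le n$ bits about each. Apart from a term that no defense can avoid, the optimal squared error in high dimension is of order $s^2$ if the statistics are public, $s^2/k$ if they are secret but fixed in advance, and $s^2/\sqrt{nk}$ if the answers about some gradients may determine the questions about others. We attain the last rate with a filter called \textit{SignPoll}. Even with a single sign per gradient, its excess error vanishes as $n$ grows, in every dimension and under every attack. The matching lower bound holds for arbitrary statistics and arbitrary interaction.
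\end{abstract}

\section{Introduction}

In federated learning (FL), a parameter server trains a model by aggregating gradients from many clients \cite{fedavg}. Some clients may be Byzantine and send arbitrary vectors \cite{krum}. Classical aggregation rules based on distances or medians \cite{krum,yin} can be misled by small coordinated perturbations, as the \emph{Little is Enough} (LIE) attack shows \cite{lie}.

Xu, Huang, Song and Lan \cite{signguard} observed that LIE changes the proportion of positive signs in a gradient. Their defense, SignGuard, extracts a few such statistics from each gradient, clusters them, and averages the gradients that look normal. It performs well against known attacks. However, its convergence theorem \emph{assumes} that the filter has small bias, and the authors leave open both adaptive attacks and the design of better filters. Behind these questions lies a general one: \emph{how accurately can malicious gradients be filtered when only a few bits are known about each gradient?}

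In this paper, we answer this question for all possible statistics at once. Let $s$ bound the gradient norms, and let $\lambda$ bound the variance of the benign gradients in any one direction. In dimension $d$, $\lambda$ can be as small as $s^2/d$. Table~\ref{tab} gives the optimal errors. Public statistics do no better than norm clipping. Secret statistics that are fixed in advance, as in SignGuard, gain nothing from additional clients. If the statistics are built collaboratively from earlier answers, the number of clients counts as much as the number of bits.

\begin{table}[h]
\centering
\caption{Optimal squared error with $k$ bits per gradient and a fixed Byzantine fraction, up to logarithms (Corollary~\ref{cor})}
\label{tab}
\begin{tabular}{|l|c|}
\hline
Statistics & Error\\ \hline
Public, with $k\ll d$ & $s^2$\\
Secret, fixed in advance & $\lambda+s^2/k$\\
Secret, chosen from earlier answers & $\lambda+s^2/\sqrt{nk}$\\ \hline
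Full access to IID gradients \cite{lm} & $\lambda+s^2/n$\\ \hline
\end{tabular}
\end{table}

Our contributions are as follows:
\begin{itemize}
\item We give one simple attack that limits every filter with a given bit budget, whatever its statistics and selection rule (Theorem~\ref{thm:lower}).
\item We propose SignPoll, which looks at each gradient once, learns at most $k$ signs from it, and matches this limit for every $1\le k\le n$ (Theorem~\ref{thm:upper}). It needs no auxiliary data, client identities or history, and it does not need the number of attackers.
\item We prove convergence on IID and non-IID data without any assumption on the performance of the filter (Theorem~\ref{thm:conv}).
\end{itemize}

\section{Background and Related Work}

\subsection{Robustness with Limited Access to Gradients}
Secure aggregation reveals a sum of gradients and hides its terms \cite{secagg}. Robust variants also reveal the results of validity tests \cite{eiffel}, and recent designs limit this leakage explicitly \cite{radar}. The budget $k$ is a natural measure of such leakage. Our problem differs from estimation under communication constraints \cite{braverman,bho}, including robust estimation from one bit per coordinate \cite{abdalla}. In that setting the estimate is computed from the bits alone. Here the bits only \emph{select} the gradients to be averaged, so $d$ can be arbitrarily large compared with $nk$.

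\subsection{Existing Defense Strategies}
Distance-based rules guarantee a squared error proportional to the total variance of the benign gradients \cite{history}, which can be of order $s^2$. Spectral filters replace this by the directional variance $\lambda$ \cite{dkk,scv,data}, using full access to the vectors. Besides SignGuard, short fingerprints are used in \cite{tiny,libra}, and random projections in \cite{pdr,jl}. The closest guarantee is that of Zuo et al.\ \cite{pdr}. They project each gradient to $\Omega(n)$ real numbers and preserve the total-variance bound. We know of no earlier vanishing-error guarantee with a bounded number of bits per gradient, and of no lower bound for this class of filters.

Our proofs borrow several ideas. The lower bound uses the interactive data processing inequality of Hadar et al.\ \cite{hlps}, which builds on \cite{lcv}. It also uses the Fisher information calculation of \cite{bho} and the log-Sobolev route from Fisher information to mutual information \cite{aras}. SignPoll follows the spectral filtering approach, with a trace potential and random directions as in \cite{dkpp22,dkpp23}. It combines these with dithered quantization, noisy power iteration \cite{hp}, and a sketching estimate of stable-rank type \cite{cnw}.

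\section{Rethinking of Statistic-Based Filters}

In this section, we define the class of filters and prove its limits. There are $n\ge2$ clients, at most $m$ of which are Byzantine. We write $\beta=m/n$ and $\ell=\lceil\log_2n\rceil$, and assume $\beta\le1/2-\gamma$ for a fixed $\gamma>0$. Positive constants $c,C$ depend at most on $\gamma$.

\begin{assumption}\label{as}
The clean gradients $h_1,\dots,h_n\in\R^d$ are independent and satisfy $\|h_i\|\le s$. With $\mu=\frac1n\sum_i\E h_i$,
\[
\frac1n\sum_{i=1}^n\E\,(h_i-\mu)(h_i-\mu)^\top\preceq\lambda I .
\]
\end{assumption}
The $h_i$ may have different distributions, so $\lambda$ includes data heterogeneity.

\noindent\textbf{Threat Model.} The attacker knows the defense and all clean gradients. It replaces at most $m$ of them, and the resulting vectors $g_1,\dots,g_n$ are then fixed. All gradients are clipped on submission, so $\|g_i\|\le s$. The set of unchanged indices is $H$.

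\noindent\textbf{Defender's Capability.} The server knows $s$, $\lambda$ and $\gamma$, and uses a filter of the following kind.

\begin{definition}\textbf{($k$-Bit Filter)}
A filter asks at most $nk$ questions of the form ``is $g_i\in\cA$?''. The index $i$ and the measurable set $\cA$ may depend on random coins and earlier answers. The filter then chooses $S\subseteq[n]$ with $|S|\ge n/8$, and the output is $\hat g=|S|^{-1}\sum_{i\in S}g_i$.

It is \emph{sequential} if it reads the gradients one at a time, each at most once and with at most $k$ questions. It is \emph{parallel} if it reads a $k$-bit summary of each gradient through maps determined by the coins alone. The coins are hidden from the attacker, except in a \emph{public} filter.
\end{definition}

\noindent\textbf{Defense Goal.} The \emph{error} of a filter is the supremum of $\E\|\hat g-\mu\|^2$ over attacks and distributions satisfying Assumption~\ref{as}. Accepting every gradient gives error at most $8\beta^2s^2+2s^2/n$. Public filters cannot improve on the first term.

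\begin{proposition}\label{prop}
If $\lambda\ge s^2/d$ and $k\le d/2^{15}$, every public $k$-bit filter has error at least $\beta^2s^2/64$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:prop}.\end{proof}

\noindent\textbf{New Blend Attack.} Let the clean gradients be uniform on $\{\pm s/\sqrt d\}^d$. Then $\mu=0$, and Assumption~\ref{as} holds whenever $\lambda\ge s^2/d$. The attacker draws $\xi\sim N(0,I_d)$ and picks each client independently with probability $\beta/2$. A picked client sends
\begin{equation}\label{eq:blend}
g_i=\frac{s}{\sqrt d}\sign\big(\sqrt\tau\,\xi+\sqrt{1-\tau}\,z_i\big),
\end{equation}
where the $z_i\sim N(0,I_d)$ are independent. If more than $m$ clients are picked, the attacker does nothing. Each vector in (\ref{eq:blend}) has exactly the benign distribution, but all of them lean toward $\xi$.

\begin{theorem}\label{thm:lower}
For a $k$-bit filter with $k\ge1$, let
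\[
Q=\begin{cases}
k/\beta+\sqrt{nk}&\text{in general},\\
k+\ell+\beta\sqrt{nk}&\text{if it is sequential},\\
k&\text{if it is parallel}.
\end{cases}
\]
There are absolute constants $c,c',C>0$ such that the following holds. If $m\ge C$ and $d\ge CQ/\beta^2$, then the Blend attack with $\tau=c/Q$ gives
\[
\|\hat g-\mu\|^2\ge c'\beta^2s^2/Q
\]
with probability at least $1/2$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The square root has a simple explanation. To recognize a malicious gradient, the filter needs about $1/\tau$ bits of information, either about that gradient or about $\xi$. Each answer carries only $O(\tau)$ bits about $\xi$. So the filter needs $k\gtrsim1/\tau$ or $nk\tau\gtrsim1/\tau$.

\begin{remark}
In this instance all norms are equal, so SignGuard is parallel with $k=O(\log d)$. For large $m$ and $d$, with probability at least $1/2$ it either keeps fewer than $n/8$ gradients or has squared error $\Omega(\beta^2s^2/\log d)$, however large $n$ is. Adding a finite-precision similarity to the previous aggregate only increases $k$ by the precision used. Pairwise similarities involve two gradients at once and are outside our model.
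\end{remark}

\section{Our SignPoll Framework}

\subsection{System Overview}
SignPoll maintains a weight function $w$ on a random sketch space of dimension $D\approx\sqrt{nk}$. The server never sees a sketch. It learns $w$ by questioning small random committees, and each question asks for the sign of one statistic minus a threshold. Committee members are left out of the aggregate. Every other gradient is finally asked one question, which decides whether it is accepted.

For a small constant $c_0$ and large constants $C_0,C_1$, set
\begin{gather*}
D=\lfloor c_0\sqrt{nk}/\ell^6\rfloor,\qquad \nu^2=C_1(\lambda+s^2/D),\\
q=\frac{\gamma}{144\ell^3},\quad N=qn,\quad K=10+10\Big(\frac2{\sqrt\gamma}+2\Big)^2 .
\end{gather*}
If $D<C_0\ell$, SignPoll accepts every gradient. Otherwise it draws $\Pi\in\R^{D\times d}$ with independent $N(0,1/D)$ entries. The sketch $y_i$ is $\Pi g_i/\nu$, projected onto the ball $\mathbb B$ of radius $\sqrt D$.

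Let $U$ be the set of unread gradients. To \emph{draw $j$ committees}, we assign each element of $U$ independently to at most one of $j$ groups, with probability $q$ for each group, and remove these groups from $U$.

\subsection{Our Proposed Solution}
The basic operation estimates a sum of vectors from signs. Let $f:\mathbb B\to\R^D$ satisfy $\|f\|\le\bar f$, and let $G$ be a committee. For each $i\in G$, the operation $\mathrm{Poll}(f,\bar f)$ repeats the following $k$ times.
\begin{enumerate}
\item Draw a uniform $\zeta\in\{\pm1\}^D$. Draw $t$ with density $1/(Z\max\{|t|,\bar f/D\})$ on $|t|\le\bar f\sqrt D$, where $Z=2+3\ln D$.
\item Ask whether $\ip{\zeta}{f(y_i)}/t>1$. If so, record the vector $Z\sign(t)\max\{|t|,\bar f/D\}\,\zeta$. Otherwise record $0$.
\end{enumerate}
It returns the sum of the records divided by $kN$, or $0$ if $\bar f=0$. This threshold density makes the noise scale with the actual size of $f$ rather than with $\bar f$.

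\begin{algorithm}[t]
\caption{SignPoll Function}\label{alg}
\textbf{Initial:} $U=[n]$ and $w\equiv1$. Write $w_i=w(y_i)$.\\
Perform $3\ell^2$ passes of Steps 1--4, and then Step 5.

\smallskip
\textbf{Step 1: Centering.} Draw two committees. Let $P_1$ and $P_2$ be the polls of $w(y)y$ and $w(y)\sqrt D\,e_1$, with $\bar f=\sqrt D$. Let $\hat y$ be the projection onto $\mathbb B$ of $P_1/\max\{\ip{P_2}{e_1}/\sqrt D,\,1/4\}$.

\smallskip
\textbf{Step 2: Direction.} Draw $\ell$ committees and $u_0\sim N(0,I_D)$. For $j=1,\dots,\ell$, let $u_j$ be the poll on the $j$-th committee of $w(y)\ip{y-\hat y}{u_{j-1}}(y-\hat y)$, with $\bar f=4D\|u_{j-1}\|$. Let $v$ be a unit vector with $u_\ell=\|u_\ell\|v$.

\smallskip
\textbf{Step 3: Median.} Bisect $[-\sqrt D,\sqrt D]$ $\ell$ times. Each time, draw a committee and ask whether $\ip{v}{y_i}$ exceeds the midpoint. Keep the upper half if more than half say yes, and the lower half otherwise. With $t$ the final left endpoint, set $\omega(y)=(\ip vy-t)^2$.

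\smallskip
\textbf{Step 4: Filtering.} Let $\Lambda$ range over $1,2,4,\dots$, up to the first value that is at least $4D$. Draw one committee for each $\Lambda$, all at once. Ask each member whether $w_i\min\{\omega(y_i)/\Lambda,1\}$ exceeds a fresh uniform number in $[0,1]$. For the smallest $\Lambda$ with at least $2KN/\Lambda$ positive answers, if there is one, replace $w$ by $w\cdot(1-\omega/\Lambda)_+$.

\smallskip
\textbf{Step 5: Aggregation.} Put $i\in U$ in $S$ if $w_i$ exceeds a fresh uniform number in $[0,1]$. If $|S|<n/8$, set $S=[n]$.

\smallskip
\textbf{Output:} $\hat g=|S|^{-1}\sum_{i\in S}g_i$.
\end{algorithm}

Algorithm~\ref{alg} gives the whole procedure. It is a sequential $k$-bit filter and runs in polynomial time. Step 2 finds a direction in which the weighted sketches vary too much, at a cost of $\tilde O(D^2)$ signs. Steps 3 and 4 remove that variation while taking little weight from benign gradients. An attack that remains invisible in the sketch causes squared bias $O(s^2/D)$.

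\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, for every $d$, every $1\le k\le n$ and every attack, SignPoll satisfies
\[
\E\|\hat g-\mu\|^2\le\Delta:=C\Big(\beta\lambda+\frac{\beta s^2\ell^7}{\sqrt{nk}}+\frac{s^2}{n}\Big).
\]
There is also a parallel $k$-bit filter that satisfies this bound with $k$ in place of $\sqrt{nk}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}\label{thm:conv}
Let $F\ge F^*$ be $L$-smooth. Suppose that in round $t$, conditionally on the past, the clean gradients satisfy Assumption~\ref{as} with $\mu=\nabla F(\mathbf x_t)$. Run SignPoll with fresh coins and set $\mathbf x_{t+1}=\mathbf x_t-\eta\hat g_t$, where $0<\eta\le1/L$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\mathbf x_t)\|^2\le\frac{2(F(\mathbf x_0)-F^*)}{\eta T}+\Delta .
\]
\end{theorem}
\begin{proof}
By smoothness, $F(\mathbf x_{t+1})-F(\mathbf x_t)$ is at most $\frac\eta2\|\hat g_t-\nabla F(\mathbf x_t)\|^2-\frac\eta2\|\nabla F(\mathbf x_t)\|^2$. Apply Theorem~\ref{thm:upper} conditionally on the past and sum over $t$.
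\end{proof}

\begin{remark}
The attacker may learn all past coins and corrupt different clients in each round. The error floor in \cite[Theorem 1]{signguard} scales with the total variance and heterogeneity, and it rests on an assumed bias bound. Here the bias bound is proved, and only $O(\beta\lambda)$ remains as $n\to\infty$, even when $k=1$.
\end{remark}

\section{Optimality Results}

\begin{corollary}\label{cor}
Let $1\le k\le n$, $m\ge C$ and $s^2/d\le\lambda\le s^2$.

(a) For fixed $\beta$, the optimal error is of order $\lambda+s^2/\sqrt{nk}$ among all $k$-bit filters, and of order $\lambda+s^2/k$ among parallel ones, up to a factor $\ell^7$. Among public filters with $k\le d/2^{15}$, it is of order $s^2$.

(b) If $k\le\beta^2n$, $\lambda\le\beta s^2$ and $d\ge C\ell\sqrt{nk}/\beta$, the optimal error $\mathcal E$ of sequential filters satisfies, uniformly in $\beta$,
\[
c\beta\Big(\lambda+\frac{s^2}{\ell\sqrt{nk}}\Big)\le\mathcal E\le C\beta\Big(\lambda+\frac{s^2\ell^7}{\sqrt{nk}}\Big).
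\]
\end{corollary}
\begin{proof}
Let $h_i=ae_1$ with probability $\beta/2$ and $h_i=0$ otherwise, where $a^2=\min\{s^2,\lambda/\beta\}$. With probability at least $1/2$, the attacker can set all gradients to zero. So every filter has error at least $\frac18\min\{\beta^2s^2,\beta\lambda\}$. Combine this standard bound with Proposition~\ref{prop} and Theorems~\ref{thm:lower} and~\ref{thm:upper}. In (a), if $d<CQ/\beta^2$, then $\lambda\ge s^2/d$ already dominates $s^2/Q$ up to a constant. In (b), use $Q\le3\ell\beta\sqrt{nk}$ and $1/n\le\beta/\sqrt{nk}$.
\end{proof}

For example, take isotropic noise, $\lambda=s^2/d$, and fixed $\beta$. A parallel filter needs $\Omega(d)$ bits per gradient to reach the dimension-free error $O(\lambda)$, for any number of clients. SignPoll needs one bit as soon as $n\ge d^2\ell^{14}$.

\section{Conclusion and Future Work}
We determined how well malicious gradients can be filtered from a few bits each. The optimal rate requires both secret statistics and questions that depend on earlier answers.

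The results have several limits. The logarithmic factors make the upper bound asymptotic, and we make no claim about systems with a few dozen clients. The lower bounds concern one round of aggregation, and they do not cover servers that open several sums in a round. The dependence on $\beta$ is tight for sequential filters, but remains open for filters that revisit gradients.

\appendix

Information is measured in nats. In the lower bounds we fix the filter's coins and write $\cT$ for its sequence of answers. The inputs that produce a given $\cT$ form a product set $\cA_1\times\dots\times\cA_n$, and $S$ is a function of $\cT$.

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
Take uniform clean gradients and identify them with points of $\{\pm1\}^d$. The attacker runs the filter on them and obtains $S$ and the sets $\cA_i$. Put $\kappa_i=\ln(2^d/|\cA_i|)$. Then $\E\sum_i\kappa_i$ is the entropy of $\cT$, which is at most $nk$.

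The attacker draws a uniform $\xi\in\{\pm1\}^d$ and a uniform subset of $S$ of size $m'=\min\{m,\lceil n/8\rceil\}\ge m/4$. It moves each gradient in this subset to a point of $\cA_i$ nearest to $\xi$. The answers do not change, so neither does $S$.

The Hamming distance from $\xi$ to $\cA_i$ is zero with probability $e^{-\kappa_i}$. By McDiarmid's inequality, its mean is therefore at most $\sqrt{d\kappa_i/2}$. The unchanged gradients are independent of $\xi$, so
\begin{align*}
\frac{\sqrt d}{s}\,\E\ip{\hat g}{\xi}&\ge\E\Big[\frac{m'}{|S|^2}\sum_{i\in S}\big(d-\sqrt{2d\kappa_i}\big)\Big]\\
&\ge\frac{m'}{n}\big(d-64\sqrt{2dk}\big)\ge\frac{\beta d}{8}.
\end{align*}
Since $\|\xi\|=\sqrt d$ and $\mu=0$, we get $\E\|\hat g-\mu\|\ge\beta s/8$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following known facts.

\textbf{(F1)} \cite[Theorems 4 and 5]{hlps} Two parties hold standard Gaussian vectors $X,Y$ whose coordinate pairs are independent with correlation $r$. For any randomized interactive protocol with transcript $\cT$,
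\[
\KL(P^r_{Y\cT}\,\|\,P^0_{Y\cT})\le r^2I(\cT;X,Y),
\]
where the mutual information is computed under $P^r$.

\textbf{(F2)} Let $\xi$ be standard Gaussian, and let $\cT$ be finite-valued with likelihood Lipschitz in $\xi$. Then $I(\cT;\xi)\le\frac12\E\|\nabla_\xi\ln P(\cT|\xi)\|^2$. This is the Gaussian log-Sobolev inequality \cite{bgl}, applied to each function $P(\cT|\cdot)$ and summed.

\textbf{(F3)} If $\E e^{\ip aV}\le e^{\|a\|^2/2}$ for all $a$, then $\|\E[V|\cA]\|^2\le2\ln(1/P(\cA))$ for each event $\cA$. This follows from Jensen's inequality with $a=\E[V|\cA]$.

We first ignore the cap of $m$ corruptions. Put $\rho=\beta/2$, and let $b_i$ indicate that client $i$ is picked. Let $x_i=\sqrt\tau\xi+\sqrt{1-\tau}z_i$ if $b_i=1$, and $x_i=z_i$ otherwise. We may take $g_i=s\sign(x_i)/\sqrt d$ for all $i$, and regard the questions as questions about the $x_i$. Write
\[
\bar p=N(0,I),\qquad p_\xi=N(\sqrt\tau\xi,(1-\tau)I).
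\]
Given $\xi$ and any initial part of $\cT$, the pairs $(b_i,z_i)$ are independent, by the product structure. Bayes' rule gives
\[
\pi_i:=P(b_i=1|\xi,\cT)=\frac{\rho R_i}{1-\rho+\rho R_i},\quad R_i=\frac{p_\xi(\cA_i)}{\bar p(\cA_i)} .
\]
In particular, $R_i\ge1/2$ implies $\pi_i\ge\rho/2$.

\begin{lemma}\label{lem:post}
If $c$ is small enough, the expected number of indices with $R_i<1/2$ is at most $n/160$.
\end{lemma}

\begin{proof}
Fix $i$, and let $P^b$ denote the law conditioned on $b_i=b$. Then $R_i$ is the density of $P^1_{\xi\cT}$ with respect to $P^0_{\xi\cT}$. Let $\KL_i=\KL(P^1_{\xi\cT}\|P^0_{\xi\cT})$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
P(R_i<\tfrac12)\le P^0(R_i<\tfrac12)\le2\,\mathrm{TV}(P^1_{\xi\cT},P^0_{\xi\cT})\le\sqrt{2\KL_i}.
\end{equation}

\emph{Parallel filters.} Given $\xi$, the other summaries are independent of $(b_i,x_i)$. So (F1), applied to a single message of $k$ bits, gives $\KL_i\le\tau k=c$.

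\emph{General filters.} Let one party hold $x_i$. Let the other hold $\xi$ and simulate the answers about all other gradients. By conditional independence, this is the same two-party protocol under $P^0$ and $P^1$. With superscript $1$ denoting quantities under $P^1$, (F1) gives
\[
\KL_i\le\tau\big(I^1(\cT;\xi)+I^1(\cT;x_i|\xi)\big).
\]
Let $k_i$ be the number of questions about gradient $i$. In the chain rule for the last term, only these questions contribute. Hence $I^1(\cT;x_i|\xi)\le\E^1k_i\le\E k_i/\rho$.

For the other term, $P^1(\cT|\xi)=\prod_jP^1(x_j\in\cA_j|\xi)$. Differentiating the Gaussian density gives
\[
\nabla_\xi\ln P^1(\cT|\xi)=\sqrt{\frac\tau{1-\tau}}\sum_j\E^1[b_jz_j|\xi,\cT].
\]
As the answers are revealed, the $j$-th summand is a martingale that starts at zero and moves only at questions about $j$. Different summands are therefore orthogonal in $L^2$. By (F3), the $j$-th has squared norm at most $2\ln(1/P^1(x_j\in\cA_j|\xi))$. These bounds add up to $2\ln(1/P^1(\cT|\xi))$, whose mean is at most $2nk$. Since $\tau\le1/2$, (F2) gives $I^1(\cT;\xi)\le2\tau nk$. Thus
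\[
\frac1n\sum_i\KL_i\le2\tau^2nk+\frac{2\tau k}{\beta}\le2c^2+2c,
\]
and (\ref{eq:pinsker}) with Jensen's inequality proves the claim.

\emph{Sequential filters.} We may assume that every gradient is read. At step $t$, the earlier answers determine a partition of $\R^d$ into at most $2^k$ cells $a$, and we discard null cells. The answer has law $\bar p+\rho(p_\xi-\bar p)$ on the cells.

Nelson's hypercontractive inequality \cite{bgl} gives $\E\,p_\xi(a)^5\le\bar p(a)^{5/(1+4\tau)}$ for standard Gaussian $\xi$. Hence
\[
\E\sum_a\frac{p_\xi(a)^5}{\bar p(a)^4}\le\sum_a\bar p(a)^{1-20\tau}\le2^{20\tau k}\le2 .
\]
The closed set $\mathcal G_t$ of those $\xi$ for which the sum on the left is at most $4$ thus has Gaussian measure at least $1/2$.

Suppose that $\|\xi-\xi'\|\le2/\sqrt\tau$ for some $\xi'\in\mathcal G_t$. The density $Y=dp_\xi/dp_{\xi'}$ has $\E_{p_{\xi'}}Y^6\le e^{120}$, and $p_\xi(a)/p_{\xi'}(a)=\E_{p_{\xi'}}[Y|a]$. By Cauchy--Schwarz and Jensen,
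\begin{equation}\label{eq:third}
\sum_a\frac{p_\xi(a)^3}{\bar p(a)^2}\le\Big(\E_{p_{\xi'}}Y^6\sum_a\frac{p_{\xi'}(a)^5}{\bar p(a)^4}\Big)^{1/2}\le C .
\end{equation}

Let $\chi_t(\xi)=\min\{1,(2-\sqrt\tau\dist(\xi,\mathcal G_t))_+\}$. Define an auxiliary law $\tilde P$ of $(\xi,\cT)$ in which the answer at step $t$ has law $\tilde p_\xi=\bar p+\rho\chi_t(\xi)(p_\xi-\bar p)\ge\bar p/2$. By (F3), $\|\nabla p_\xi(a)\|^2\le4\tau p_\xi(a)^2\ln(1/p_\xi(a))$. So, almost everywhere on the support of $\chi_t$,
\[
\sum_a\frac{\|\nabla\tilde p_\xi(a)\|^2}{\tilde p_\xi(a)}\le C\rho^2\tau\sum_a\frac{p_\xi(a)^2}{\bar p(a)}\ln\frac{e}{p_\xi(a)}\le C\beta^2\tau k .
\]
The last step uses Cauchy--Schwarz, (\ref{eq:third}) and $\sum_ap_\xi(a)\ln^2(e/p_\xi(a))\le Ck^2$. Off the support, the left side is zero. Fisher information adds over the steps, so (F2) shows that $\tilde I:=I_{\tilde P}(\cT;\xi)\le C\beta^2\tau nk$. In particular, $\tau\tilde I\le Cc^2$.

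Let $\mathcal B$ be the event that $\chi_t(\xi)<1$ for some $t$. If $\xi$ and $\cT$ were independent, Gaussian isoperimetry would bound its probability by $ne^{-1/(2\tau)}\le e^{-1/(4\tau)}$. Data processing therefore gives $\tilde P(\mathcal B)\le4\tau(\tilde I+\ln2)\le Cc$. The laws $P$ and $\tilde P$ agree outside $\mathcal B$, so their total variation distance is at most $Cc$.

Finally, let $\psi_t(\xi)=\frac12\sum_a|p_\xi(a)-\bar p(a)|$. This function is $\sqrt\tau$-Lipschitz, and its Gaussian mean is at most $\sqrt{\tau k}$, as in the parallel case. By the Gaussian transport inequality \cite{bgl}, a change of measure of relative entropy $J$ raises its mean by at most $\sqrt{2\tau J}$. Apply this to the law of $\xi$ given the earlier answers, and note that $\tilde p_\xi\le\bar p$ on cells with $p_\xi<\bar p/2$. For the gradient $i$ read at step $t$, we get
\[
\tilde P(R_i<\tfrac12)\le2\E_{\tilde P}\psi_t\le2\sqrt{\tau k}+2\sqrt{2\tau\tilde I}\le C\sqrt c .
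\]
The same bound, with a larger $C$, holds under $P$. Summing over $t$ proves the lemma.
\end{proof}

By Lemma~\ref{lem:post}, with probability at least $0.9$ at most $n/16$ indices have $\pi_i<\rho/2$. In that case $\sum_{i\in S}\pi_i\ge\rho|S|/4\ge m/64$. Given $(\xi,\cT)$, the $b_i$ are independent. For large $m$, the Chernoff bound then gives $\sum_{i\in S}b_i\ge\rho|S|/8$ with probability at least $0.9$.

Put $E_i=\ip{\sign x_i}{\xi}-b_id\sqrt{2\tau/\pi}$. Given $b_i$, this is a sum of $d$ independent centered variables of variance at most $1$. Hence $\sum_i|E_i|\le10n\sqrt d$ with probability at least $0.9$. The events $\|\xi\|\le4\sqrt d$ and $\sum_ib_i\le m$ also have probability at least $0.9$ each.

With probability at least $1/2$, all five events hold. The cap is then inactive, and
\[
\|\hat g\|\ge\frac{\ip{\hat g}{\xi}}{4\sqrt d}\ge s\Big(\frac{\rho\sqrt{2\tau/\pi}}{32}-\frac{20}{\sqrt d}\Big).
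\]
For $d\ge CQ/\beta^2$, this is at least a constant times $\beta s/\sqrt Q$. The attack does not depend on the coins, so we may average over them. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
If $D<C_0\ell$, then $\sqrt{nk}\le C\ell^7$, and accepting everything meets the bound. Otherwise we prove
\begin{equation}\label{eq:goal}
\E\|\hat g-\mu\|^2\le C(\beta\nu^2+s^2/n)
\end{equation}
for every integer $D$ with $C_0\ell\le D\le c_0\sqrt{nk}/\ell^6$. For such $D$,
\begin{equation}\label{eq:size}
N\ge D\ell^3/\delta,\qquad kN\ge D^2\ell^2/\delta,\qquad D^{1/\ell}\le2,
\end{equation}
where the constant $\delta$ can be made arbitrarily small by the choice of $c_0$. We write $x^{\otimes2}=xx^\top$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten $p$-norm. Put $\theta=\Pi\mu/\nu$.

\begin{lemma}[Sketch]\label{lem:sketch}
With probability at least $1-n^{-2}$:

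(a) $\frac1n\sum_i(h_i-\mu)^{\otimes2}\preceq\nu^2I$;

(b) $\theta\in\mathbb B$ and $\frac1n\sum_{i\in H}(y_i-\theta)^{\otimes2}\preceq I$;

(c) for all $w\in[0,1]^n$,
\[
\Big\|\sum_iw_i(g_i-\mu)^{\otimes2}\Big\|\le C\nu^2\Big(n+\Big\|\sum_iw_i(y_i-\theta)^{\otimes2}\Big\|\Big).
\]
These statements remain true if each $y_i$ is moved by at most $1/2$.
\end{lemma}
\begin{proof}
Consider a sum of independent positive semidefinite matrices of norm at most $r$, whose mean is at most $\Sigma$, where $\|\Sigma\|\ge r$. By \cite[Theorem 7.2.1]{tropp}, its norm exceeds $2\|\Sigma\|$ with probability at most $2(\tr\Sigma/\|\Sigma\|)(e/4)^{\|\Sigma\|/r}$.

Apply this to $\sum_i(h_i-\mu)^{\otimes2}$ with $r=4s^2$. Obtain $\Sigma$ by raising the top eigenvalue of the mean to $n\lambda+Cr\ell$, so that $\tr\Sigma/\|\Sigma\|\le n+1$. Since $\ell/n\le1/D$, the sum has norm at most $Cn(\lambda+s^2/D)$, except with probability $n^{-3}$. This proves (a).

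The matrix $\Pi$ is independent of the $g_i$. Except with probability $(n+1)e^{-D/2}$, all $\|\Pi g_i\|$ and $\|\Pi\mu\|$ are at most $2s\le\nu\sqrt D$. Then $y_i=\Pi g_i/\nu$ and $\theta\in\mathbb B$.

The matrix deviation inequality \cite{lmpv} states that, for a subset $\mathcal K$ of the unit ball and a standard Gaussian vector $z$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{x\in\mathcal K}\big|\|\Pi x\|-\|x\|\big|\le\frac{C}{\sqrt D}\Big(\E\sup_{x\in\mathcal K}|\ip zx|+t\Big).
\]
Let $V$ have columns $g_i-\mu$, and take $\mathcal K=\{Va:\|Va\|\le1,\ \|a\|\le1/r'\}$. The expectation is at most $2s\sqrt n/r'$. With $r'=Cs\sqrt{n/D}$ and $t=c\sqrt D$, the right side is at most $1/2$. By homogeneity, for all $a\in\R^n$,
\[
\big|\|\Pi Va\|-\|Va\|\big|\le\tfrac12\|Va\|+Cs\sqrt{n/D}\,\|a\| .
\]
Use this for $a=(\sqrt{w_i}\,a_i')_i$ with $\|a'\|=1$. The lower bound on $\|\Pi Va\|$ gives (c). The upper bound, with $w=\mathbf 1_H$ and $C_1$ large, gives (b) with $I/4$ in place of $I$. Moving the $y_i$ by at most $1/2$ changes the square root of each normalized operator norm by at most $1/2$.
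\end{proof}

From now on we fix data and a sketch that satisfy Lemma~\ref{lem:sketch}. Call the run \emph{regular} as long as at most $\gamma n/4$ gradients have joined committees and the committee events in the next proof hold.

\begin{lemma}[Filtering]\label{lem:cut}
The run stays regular with probability at least $1-n^{-2}$. While it is regular,
\begin{equation}\label{eq:inv}
\sum_{i\in U\cap H}(1-w_i)\le m/4,\qquad\sum_{i\in U\cap H}w_i\ge n/4,
\end{equation}
and each pass ends with
\begin{equation}\label{eq:cut}
\frac1n\sum_{i\in U}w_i\ip{v}{y_i-\theta}^2\le17K .
\end{equation}
\end{lemma}
\begin{proof}
At most $18\ell^3$ committees are drawn. So each gradient joins one independently with probability at most $\gamma/8$, and the limit $\gamma n/4$ is exceeded with probability at most $e^{-cn}$.

Put $r=2/\sqrt\gamma$, and call $i$ \emph{central} if $|\ip v{y_i-\theta}|\le r$. By Lemma~\ref{lem:sketch}(b), at most $\gamma n/4$ benign indices are not central. Hence $U$ has at least $(1+\gamma)n/2$ central indices. Except with probability $e^{-cN}$, these form a strict majority of a given committee in Step 3. The left endpoint then stays at most $\ip v\theta+r$, and the right endpoint stays at least $\ip v\theta-r$. The final interval has length at most $2$, so $|t-\ip v\theta|\le r+2$. With $\omega_i=\omega(y_i)\le4D$, we obtain
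\[
\frac1n\sum_{i\in H}\omega_i\le2+2(r+2)^2=K/5 .
\]

At the start of Step 4, let $M(\Lambda)=\frac1n\sum_{i\in U}w_i\min\{\omega_i,\Lambda\}$. The number of positive answers at level $\Lambda$ is a sum of independent Bernoulli variables with mean $NM(\Lambda)/\Lambda$, and $N/\Lambda\ge\ell^3/(8\delta)$. Except with probability $e^{-c\ell^3/\delta}$, the level fails its test if $M(\Lambda)\le K$ and passes it if $M(\Lambda)\ge4K$. A union bound proves the probability claim.

Suppose that a level $\Lambda$ is chosen. Then $M(\Lambda)>K$, which forces $\Lambda>1$, and $M(\Lambda)\le2M(\Lambda/2)<8K$. The update removes weight $nM(\Lambda)/\Lambda>nK/\Lambda$ from the gradients that were unread at the start of Step 4. At most $nK/(5\Lambda)$ of this is benign. So the benign loss is at most a quarter of the Byzantine loss, and the latter totals at most $m$ over all passes. This gives the first part of (\ref{eq:inv}). The second follows from $|U\cap H|\ge n/2$.

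Since $\omega(1-\omega/\Lambda)_+\le\min\{\omega,\Lambda\}$, the new weights satisfy $\frac1n\sum_Uw_i\omega_i\le8K$. If no level is chosen, the test at the top level gives the same bound. Together with $|t-\ip v\theta|\le r+2$, this yields (\ref{eq:cut}).
\end{proof}

For $x\in\R^D$, write $A_x=\frac1n\sum_{i\in U}w_i(y_i-x)^{\otimes2}$. By (\ref{eq:inv}) and Lemma~\ref{lem:sketch}(b), applied in the direction $x-\theta$, we have $\frac14\|x-\theta\|^2\le2\|A_x\|+2$. Also $A_\theta\preceq2A_x+2(x-\theta)^{\otimes2}$. Hence, in a regular run,
\begin{equation}\label{eq:recenter}
\|A_\theta\|\le34\max\{1,\|A_x\|\}\quad\text{for every }x .
\end{equation}
Let $\bar y$ be the weighted mean of the unread sketches, and put $A=A_{\bar y}$. Then $A\preceq A_x$ for every $x$. Define the potential $\Phi=\tr A^{2\ell+1}$ while the run is regular, and $\Phi=0$ afterwards. Removing weight can only decrease $A$, so $\Phi$ never increases.

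\begin{lemma}[Progress]\label{lem:progress}
If a pass starts with potential $\Phi$ and ends with $\Phi'$, then, conditionally on the past, $\E\Phi'\le\Phi/2+C^\ell$.
\end{lemma}
\begin{proof}
\emph{Polls.} Fix $\zeta$ and let $a=\ip\zeta{f(y_i)}$. Integrating over $t$ shows that a record has mean $a\zeta$ and second moment at most $\frac Z2(a^2+\bar f^2/D^2)\zeta\zeta^\top$. Moreover, $\E\,a\zeta=f(y_i)$ and $\E\,a^2\zeta\zeta^\top\preceq3\|f(y_i)\|^2I$. Given its committee $G$, a poll therefore has mean $\frac1N\sum_{i\in G}f(y_i)$ and covariance at most
\begin{equation}\label{eq:poll}
\frac{C\ell}{kN^2}\sum_{i\in G}\Big(\|f(y_i)\|^2+\frac{\bar f^2}{D^2}\Big)I .
\end{equation}

\emph{Step 1.} Let $W=\frac1n\sum_Uw_i\ge1/4$. The two polls have means $W\bar y$ and $W\sqrt De_1$. By (\ref{eq:size}) and (\ref{eq:poll}), their mean squared errors are at most $D/N+C\ell D^2/(kN)\le C\delta/\ell$. Since $\|\bar y\|\le\sqrt D$, the distance $\|\hat y-\bar y\|$ is at most four times the sum of the two errors. So $\|\hat y-\bar y\|^2\le1/\ell$ with probability at least $7/8$. Condition on such an outcome, with the run still regular.

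Let $B$ be the matrix $A_{\hat y}$ at the start of Step 2, and let $B_\theta$ be $A_\theta$ at the same time. Put $b=\max\{1,\|B\|_{2\ell}\}$. Since $B\preceq A+(\bar y-\hat y)^{\otimes2}$, we have $\|B\|_{2\ell+1}\le\|A\|_{2\ell+1}+1/\ell$. Comparing Schatten norms gives
\begin{equation}\label{eq:b}
b^{2\ell+1}\le D^{1/(2\ell)}(1+1/\ell)^{2\ell+1}(\Phi+1)\le30(\Phi+1).
\end{equation}

\emph{Step 2.} For the $j$-th committee $G_j$, let $B_j=\frac1N\sum_{i\in G_j}w_i(y_i-\hat y)^{\otimes2}$. The matrix $B_j-B$ is a sum of independent centered matrices of norm at most $4D/N$, with total variance at most $4Db/N$. By the matrix Bernstein inequality \cite{tropp}, the Chernoff bound and (\ref{eq:size}), with probability at least $7/8$ every $j$ satisfies
\[
\|B_j-B\|_{2\ell}\le\epsilon b/\ell,\qquad|G_j|\le2N,
\]
where $\epsilon=C\sqrt\delta\le1/2$. Condition on such committees. Then $u_j=B_ju_{j-1}+r_j$, where the $r_j$ are martingale differences. By (\ref{eq:poll}), the conditional covariance of $r_j$ is at most
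\[
\frac{C\ell Db}{kN}\|u_{j-1}\|^2I\preceq\frac{\epsilon^2b^2}{\ell D}\|u_{j-1}\|^2I,
\]
after increasing the constant in $\epsilon$.

Apply H\"older's inequality for Schatten norms, padding with $\ell-j$ identity matrices. It shows that a product of $j\le\ell$ of the matrices $B_1,\dots,B_\ell$ has squared Frobenius norm at most
\[
\phi_j=D^{1-j/\ell}\big((1+\epsilon/\ell)b\big)^{2j}.
\]
These numbers satisfy $\phi_{j-i}\phi_{i-1}b^2/D\le2\phi_j$. The noise terms are orthogonal in $L^2$ to each other and to $B_j\cdots B_1u_0$, and
\[
\E\|u_j-B_j\cdots B_1u_0\|^2\le\frac{\epsilon^2b^2}{\ell D}\sum_{i=1}^j\phi_{j-i}\,\E\|u_{i-1}\|^2 .
\]
By induction, this is at most $4\epsilon^2\phi_j$, and $\E\|u_j\|^2\le2\phi_j$. Expanding the product and using H\"older's inequality again gives $\|B_\ell\cdots B_1-B^\ell\|_2\le2\epsilon b^\ell$. Since $\phi_\ell\le3b^{2\ell}$,
\begin{equation}\label{eq:power}
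\E\|u_\ell\|^2\le6b^{2\ell},\qquad\E\|u_\ell-B^\ell u_0\|^2\le16\epsilon^2b^{2\ell}.
\end{equation}

\emph{The potential.} Use primes for the state after the pass, and suppose that the run is still regular. We have $A'\preceq B$. For a unit eigenvector $x$ of $A'$ with eigenvalue $\alpha$, Jensen's inequality gives $x^\top B^{2\ell}x\ge\alpha^{2\ell}$. Therefore, with $\alpha_i=\|B^\ell(y_i-\theta)\|^2$,
\[
\Phi'\le\tr(B^{2\ell}A')\le\frac1n\sum_{i\in U'}w_i'\alpha_i .
\]
The variable $X_i=\ip{B^\ell u_0}{y_i-\theta}$ has law $N(0,\alpha_i)$. For any $\kappa>0$,
\[
\alpha_i\le\alpha_i\mathbf 1\{X_i^2<\kappa^2\alpha_i\}+X_i^2/\kappa^2,
\]
and the indicator has mean at most $\kappa$. By (\ref{eq:recenter}), $\|B_\theta\|\le34b$. Since $w'\le w$, the first terms contribute at most $\kappa\tr(B^{2\ell}B_\theta)\le34\kappa b^{2\ell+1}$ in expectation. For the second terms, (\ref{eq:cut}) gives
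\[
\frac1n\sum_{i\in U'}w_i'X_i^2\le34K\|u_\ell\|^2+68b\|u_\ell-B^\ell u_0\|^2 .
\]
The resulting bound on $\Phi'$ is nonnegative, so it also holds when the run becomes irregular. With (\ref{eq:power}), we obtain
\[
\E\Phi'\le\Big(34\kappa+\frac{1088\epsilon^2}{\kappa^2}\Big)b^{2\ell+1}+\frac{204K}{\kappa^2}b^{2\ell}.
\]
Choose the constant $\kappa$, and then $\delta$, so that the bracket is at most $1/240$. The last term is at most $b^{2\ell+1}/240+C^\ell$. By (\ref{eq:b}), $\E\Phi'\le\Phi/4+C^\ell$. The two events on which we conditioned fail with total probability at most $1/4$, and in that case we use $\Phi'\le\Phi$.
\end{proof}

\emph{Aggregation.} Initially $\Phi\le D^{2\ell+1}\le2^{3\ell^2}$. By Lemma~\ref{lem:progress}, $\E\Phi\le1+2C^\ell$ after the last pass. Markov's inequality and $n\le2^\ell$ show that, except with probability $O(n^{-2})$, the run is regular and $\|A\|\le C$. Then (\ref{eq:recenter}) and Lemma~\ref{lem:sketch}(c) give
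\begin{equation}\label{eq:final}
\Big\|\sum_{i\in U}w_i(g_i-\mu)^{\otimes2}\Big\|\le Cn\nu^2 .
\end{equation}
By (\ref{eq:inv}), the set $S$ sampled in Step 5 has at least $n/8$ elements, except with probability $e^{-cn}$. All exceptional events, including that of Lemma~\ref{lem:sketch}, contribute $O(s^2/n^2)$ to the error, because $\|\hat g-\mu\|\le2s$ always.

Let $a_i=1-w_i$ for $i\in H$, and $a_i=1$ otherwise. For the sampled set $S$,
\begin{align*}
\sum_{i\in S}(g_i-\mu)={}&\sum_{i\in U}(\mathbf 1_{i\in S}-w_i)(g_i-\mu)+\sum_{i\in U}(h_i-\mu)\\
&-\sum_{i\in U}a_i(h_i-\mu)+\sum_{i\in U\setminus H}w_i(g_i-\mu).
\end{align*}
We bound the first two sums without conditioning on any good event. The first has second moment at most $ns^2$. The schedule of committees is fixed, so $U$ contains each index independently with the same probability, and independently of the data. Hence the second sum has second moment at most $2ns^2$.

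Outside the exceptional events, $\sum_Ua_i^2\le2m$ by (\ref{eq:inv}). By Cauchy--Schwarz and Lemma~\ref{lem:sketch}(a), the third sum has squared norm at most $2mn\nu^2$. In the same way, (\ref{eq:final}) bounds that of the fourth by $Cmn\nu^2$. Dividing by $|S|^2\ge n^2/64$ proves (\ref{eq:goal}), and with it the first claim.

\emph{The parallel filter.} Take $D=\min\{\lfloor k/\ell\rfloor,\lfloor c_0n/\ell^6\rfloor\}$. If $D<C_0\ell$, then $k\le C\ell^7$, and accepting everything suffices. Otherwise, read every $y_i$ with its coordinates rounded toward zero to multiples of $1/(2\sqrt D)$. This takes at most $D\ell\le k$ bits, keeps $y_i$ in $\mathbb B$, and moves it by at most $1/2$. The server can then simulate Algorithm~\ref{alg} on the rounded sketches with budget $n$ in place of $k$, asking no further questions. Lemma~\ref{lem:sketch} still applies, so (\ref{eq:goal}) holds with $1/D\le C\ell^6/k$. \qed

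\end{document}
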